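# Non-smooth pulse algorithms for initialization-robust energy resource coordination with nearly minimal bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed energy resource coordination (DERC), $n$ agents balance $m\ge2$ energy carriers by broadcasting real numbers to their neighbours. The distributed accelerated descent (DAD) algorithm of Kou et al. uses $2m$ numbers per agent and iteration. This paper studies how far that bandwidth can be lowered. The algorithms considered are continuous and time-invariant, are designed for a fixed connected graph, converge from every initial state, and have regular messages at rest. First, they must broadcast at least $m(n-1)+\tau_m$ numbers in total, where $\tau_m$ is a covering number of the graph. This bound is attained on every graph within five numbers per agent. Moreover, $\lceil3m/2\rceil$ numbers per agent always suffice. For two carriers this gives three, which is optimal unless some agent is adjacent to all others. In exact arithmetic, both constructions keep a fixed step size and the ergodic $O(1/T)$ rate on all convex instances with a Lagrange multiplier. Finally, neither result can be matched in general by algorithms that are linear on quadratic instances.

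## 1 INTRODUCTION

Multi-agent integrated energy systems trade electricity and gas among stakeholders with private data. Since loads change without warning, a coordination algorithm should converge from whatever state it finds itself in. It should also send short messages. Kou et al. [1] proposed the DAD algorithm with both aims and gave an $O(1/T)$ rate under general convex constraints. With two carriers, each DAD agent broadcasts four numbers per iteration.

Earlier methods suggest that these aims conflict. The initialization-free dynamics in [2] also exchange $2m$ numbers. Ref. [3] exchanges $m$ numbers but prescribes the initial state. Ref. [4] obtains self-healing consensus optimization with one communicated vector, but an internal state grows without bound. Ref. [5] sends one scalar, using time-varying directions generated from a shared seed.

Two other lines of work are close to this paper. Dimension bounds for equilibrium messages go back to Mount and Reiter [6], and Jordan [7] showed that local stability can require longer messages. In distributed computing, locally checkable certificates are known to yield silent self-stabilizing algorithms [8]. For testing equality by local broadcast, Khan and Vaidya [9] introduced the covering bound used below. Esperet and Raymond [10] approached it on rings and grids using the nonlinear codes of [11]. These discrete protocols do not provide continuous optimization algorithms.

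The contributions are as follows. All refer to the admissible algorithms of Definition 1 and to instances satisfying Assumption 1.

1. On every connected graph, the least total bandwidth lies between $m(n-1)+\tau_m$ and $m(n-1)+\tau_m+5n$ (Theorems 1 and 3).
2. An algorithm with at most $\lceil3m/2\rceil$ numbers per agent is constructed (Theorem 2). It settles the least maximum message length for two carriers on every graph, and the least total bandwidth on every tree.
3. Algorithms that are linear on quadratic instances can need strictly more (Theorem 4). With two carriers they need four numbers on a six-agent tree. On rings with $n$ and $m$ large, they need about $3m/2$ numbers per agent rather than $4m/3$.

Section 2 gives the model, Section 3 the bounds and algorithms, and Section 4 three analytical cases. Section 5 concludes.

**Notation.** $N_i$ consists of agent $i$ and its neighbours, and $s_B=(s_i)_{i\in B}$. For a sequence $v$, $\|v\|_T^2=\sum_{t=0}^T\|v^t\|^2$. In Sections 3.2–3.4, $c$ and $C$ denote positive constants depending only on the graph and $m$.

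## 2 DERC AND COMMUNICATION MODELING

### 2.1 DERC model

The compact model of [1], written for $m$ carriers, is

$$\min F(x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n(x_i-d_i)=0,\quad x_i\in\Omega_i\subseteq\mathbb R^m.\tag{1}$$

**Assumption 1.**

(a) Each $f_i:\mathbb R^m\to\mathbb R$ is convex, and each $\Omega_i$ is nonempty, closed and convex.

(b) There is a KKT pair $(x^*,p^*)$: $x^*$ is feasible and $x_i^*$ minimizes $f_i-\langle p^*,\cdot\rangle$ on $\Omega_i$.

(c) The communication graph $G$ is undirected and connected, and $n,m\ge2$.

The gap

$$\ell(x)=F(x)-F(x^*)-\Big\langle p^*,\sum_i(x_i-d_i)\Big\rangle$$

is convex and nonnegative on $\prod_i\Omega_i$. Let $\bar x^T=T^{-1}\sum_{t<T}x^t$. An algorithm has *rate $O(1/T)$* if $\ell(\bar x^T)$ and $\|\sum_i(\bar x_i^T-d_i)\|$ are $O(1/T)$. The same then holds for $|F(\bar x^T)-F(x^*)|$.

The lower bounds use only the *test instances*, in which $f_i=\frac12\|\cdot\|^2$ and $\Omega_i=\mathbb R^m$. Their solution is $x_i^*=\bar d:=n^{-1}\sum_jd_j$.

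### 2.2 Admissible algorithms

Agent $i$ has a state $\xi_i$ in a Euclidean space of any dimension. It broadcasts $s_i\in\mathbb R^{q_i}$, updates its state and outputs $x_i$:

$$s_i^t=M_i(\xi_i^t,s^t_{N_i}),\qquad\xi_i^{t+1}=\Phi_i(\xi_i^t,s^t_{N_i}),\qquad x_i^t=\Psi_i(\xi_i^t,s^t_{N_i}).\tag{2}$$

The entries of $s^t$ are produced in a fixed order, and each depends only on earlier entries and the sender's state. Thus an iteration may contain several exchanges. The maps may depend on $G$, $i$ and $(f_i,\Omega_i,d_i)$, but not on $t$. The *total bandwidth* is $Q=\sum_iq_i$. A *rest point* is a state fixed by (2).

**Definition 1.** An algorithm is *admissible* if:

(a) for all data, its maps are continuous;

(b) under Assumption 1, from every initial state, $\xi^t$ converges and $x^t$ converges to a solution of (1);

(c) on some nonempty open set of test loads $d$, rest points can be chosen whose messages $s(d)$ are $C^1$ in $d$.

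**Remark 1.** Condition (b) excludes diverging states and time-sharing by a perpetual clock. Condition (c) is a regularity condition in the spirit of [6], which excludes packing several numbers into the digits of one. DAD is an instance of the Chambolle–Pock method [12]. For step sizes in the convergence range of that method, it is admissible with $q_i=2m$, and it is linear on test instances.

### 2.3 Covering number

For a nonempty proper set $Z$ of agents, the *boundary* $B(Z)$ consists of both endpoints of all edges leaving $Z$. In particular, $B(\{i\})=N_i$. Define

$$\tau_m=\min\Big\{\sum_i\mu_i:\ \mu\in\mathbb Z_{\ge0}^n,\ \sum_{i\in B}\mu_i\ge m\text{ for every boundary }B\Big\}.\tag{3}$$

## 3 BANDWIDTH LIMIT AND DISTRIBUTED ALGORITHMS FOR THE DERC

### 3.1 Lower bound

**Lemma 1.** Suppose that every rest point of every test instance has optimal output. If rest points for loads $d,d'$ have the same messages on $B(Z)$, then $\bar d=\bar d'$ and $\sum_{i\in Z}d_i=\sum_{i\in Z}d'_i$.

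**Proof.** Take states, messages and loads from the first rest point on $Z$, and from the second elsewhere. No agent hears a change. Hence this is a rest point, with outputs $\bar d$ on $Z$ and $\bar d'$ elsewhere. Both must equal the mean of the combined loads. ∎

**Theorem 1.** Every admissible algorithm satisfies $Q\ge m(n-1)+\tau_m$.

**Proof.** Shrink the open set in Definition 1(c) until $Ds_B$ has constant rank for every set $B$ of agents, and fix a point in it. By the constant rank theorem, each vector of $\ker Ds_B$ is tangent to a curve on which $s_B$ is constant. Lemma 1 therefore shows that $Ds$ is injective, and that $\ker Ds_B\subseteq\{d:\bar d=0\}$ for every boundary $B$.

Choose $m(n-1)$ message coordinates whose differentials are independent on $\{\bar d=0\}$. Their common kernel $K$ is an $m$-dimensional complement of that subspace. Let $\mu_i$ count the unchosen coordinates of agent $i$. For every boundary $B$, the map $Ds_B$ is injective on $K$, while its chosen coordinates vanish there. Thus $\sum_{i\in B}\mu_i\ge m$, and $\sum_i\mu_i\ge\tau_m$. ∎

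### 3.2 Preliminaries for the algorithms

Both algorithms use an argmin step of the DAD type, with centre $z_i$ and price $y_i$:

$$x_i=\arg\min_{x\in\Omega_i}\Big\{f_i(x)-\langle y_i,x\rangle+\tfrac12\|x-z_i\|^2\Big\},\qquad\rho_i=z_i-x_i.\tag{4}$$

This step is continuous in $(z_i,y_i)$. Since $y_i+\rho_i$ is a subgradient at $x_i$ of $f_i$ restricted to $\Omega_i$,

$$\ell(x)\le\sum_i\langle x_i-x_i^*,\,y_i+\rho_i-p^*\rangle.\tag{5}$$

**Encoding pulses.** A *pulse* is a vector with at most one nonzero entry. Let $V$ have pairwise non-parallel unit columns $\nu_a$. Two rows suffice for any number of columns. A pulse $\pi$ is recovered from $v=V\pi$ by

$$\operatorname{dec}_a(v)=\langle v,\nu_a\rangle\prod_{b\ne a}\frac{\operatorname{dist}(v/\|v\|,\mathbb R\nu_b)}{\operatorname{dist}(\nu_a,\mathbb R\nu_b)},\qquad\operatorname{dec}(0)=0.\tag{6}$$

This decoder is continuous, and $\|\operatorname{dec}(v)\|\le C\|v\|$.

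**Selecting pulses.** Pending corrections will be stored in a vector $\varepsilon\in\mathbb R^k$ and sent one entry at a time. Choosing the largest entry is discontinuous, and a cyclic counter does not converge. Instead, we use a clock $\varphi$ that slows down as $\varepsilon\to0$ and is read at a correspondingly finer scale.

Choose continuous 1-periodic functions $\beta_1,\dots,\beta_k:\mathbb R\to[0,1]$ with disjoint closed supports in $(\frac13,\frac23)+\mathbb Z$. Let each equal 1 on a closed interval of length $1/(4k)$. They have the following property.

**(P)** A nondecreasing sequence with steps at most $1/(4k)$ that advances by at least 1 visits every set $\{\beta_a=1\}$.

Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to 1 on $[-\frac34,\frac34]$, and zero outside $(-1,1)$. Define $\pi(0,\varphi)=0$ and

$$\pi_a(\varepsilon,\varphi)=\varepsilon_a\sum_{j\in\mathbb Z}\chi\big(\log_2\|\varepsilon\|_1^2-j\big)\,\beta_a(2^{-j}\varphi),\qquad\varphi^+=\varphi+\frac{\|\varepsilon\|_1^2}{8k}.\tag{7}$$

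The factor $\chi$ is nonzero for at most two consecutive $j$. Also, $u$ and $2u$ cannot both lie in $(\frac13,\frac23)+\mathbb Z$. Hence at most one pair $(a,j)$ contributes. It follows that $\pi$ is a pulse, that it is continuous, and that $\|\varepsilon-\pi\|_1=\|\varepsilon\|_1-\|\pi\|_1$.

**Lemma 2.** Let $\varepsilon^{t+1}=\varepsilon^t-\pi(\varepsilon^t,\varphi^t)+\delta^t$, with $\varphi^t$ updated by (7). There is $\kappa$, depending only on $k$, such that for all initial values and all sequences $\delta$,

$$\|\varepsilon\|_T\le\kappa(\|\varepsilon^0\|+\|\delta\|_T).$$

**Proof.** Let $E=\|\varepsilon^t\|_1$. Let $\Sigma_\pi$ and $\Sigma_\delta$ be the sums of $\|\pi^u\|_1$ and $\|\delta^u\|_1$ over $t\le u\le t+16k$. We claim that $\Sigma_\pi+\Sigma_\delta\ge E/(20k)$.

Otherwise, $\|\varepsilon^u-\varepsilon^t\|_1<E/(20k)$ throughout this window. An integer $j$ nearest to $\log_2E^2$ then satisfies $|\log_2\|\varepsilon^u\|_1^2-j|\le\frac34$. Thus the steps of $2^{-j}\varphi^u$ lie between $1/(16k)$ and $1/(4k)$. Let $a$ index an entry of $\varepsilon^t$ of largest modulus. By (P), $\pi_a^u=\varepsilon_a^u$ at some time in the window. This gives $\Sigma_\pi\ge19E/(20k)$, a contradiction.

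Consequently,

$$\|\varepsilon^{t+16k+1}\|_1\le E-\Sigma_\pi+\Sigma_\delta\le\Big(1-\frac1{20k}\Big)E+2\Sigma_\delta.$$

Together with $\|\varepsilon^{t+1}\|_1\le\|\varepsilon^t\|_1+\|\delta^t\|_1$, this yields

$$\|\varepsilon^t\|\le\kappa'\Big(\gamma^t\|\varepsilon^0\|+\sum_{u<t}\gamma^{t-u}\|\delta^u\|\Big),$$

where $\kappa'$ and $\gamma<1$ depend only on $k$. Young's convolution inequality completes the proof. ∎

Storing unsent corrections and analysing a virtual iterate is the error-feedback technique; see [13]. It is used in the following form.

**Lemma 3.** Let $x_i^t\in\Omega_i$, and suppose that

$$w^{t+1}=w^t-\lambda S^t,\qquad\|S^t\|\le C\omega_t,\qquad\sum_i(x_i^t-d_i)=\Lambda S^t,$$

where $\Lambda$ is a fixed matrix with $\|\Lambda\|\le C$. Suppose that nonnegative sequences $a_t,g_t$ satisfy

$$\langle S^t,w^t-w^*\rangle\ge\ell(x^t)+c\omega_t^2-a_t\omega_t-g_t\|w^t-w^*\|,\tag{8}$$

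and that, for all $T$,

$$\|a\|_T\le R+C\lambda\|\omega\|_T,\qquad\sum_tg_t\le R,\qquad\|w^0-w^*\|\le R.$$

If $0<\lambda\le\min\{c/(2C^2),c/(3C)\}$, then $\|w^t-w^*\|$ converges. Moreover, for some $C'=C'(c,C,\lambda)$,

$$\sup_t\|w^t-w^*\|^2+\sum_t\big(\ell(x^t)+\omega_t^2\big)\le C'R^2,\qquad\Big\|\sum_{t<T}\sum_i(x_i^t-d_i)\Big\|\le C'R.$$

**Proof.** Put $e_t=\|w^t-w^*\|$. Expanding the square and using $2a\omega\le c\omega^2/2+2a^2/c$ gives

$$e_{t+1}^2\le e_t^2-2\lambda\ell(x^t)-\lambda c\omega_t^2+2\lambda a_t^2/c+2\lambda g_te_t.\tag{9}$$

After summation and use of the bound on $a$,

$$e_{T+1}^2+2\lambda\sum_{t\le T}\ell(x^t)+\frac{\lambda c}2\|\omega\|_T^2\le\Big(1+\frac{4\lambda}c\Big)R^2+2\lambda R\max_{t\le T}e_t.$$

This bounds $\sup_te_t$ by a multiple of $R$ and proves the first estimate. The last two terms of (9) are then summable, so $e_t$ converges. Finally, the accumulated imbalance equals $\Lambda(w^0-w^T)/\lambda$. ∎

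### 3.3 Pulse algorithm with $\lceil3m/2\rceil$ numbers

Fix a spanning tree rooted at agent 1. Only its edges are used in this subsection. For each carrier $l$, fix a vertex cover $K_l$ of the tree. The message $s_i$ contains:

- an $m$-dimensional flow on the edge to the parent, if $i\ne1$;
- one price $h_{il}$ for each $l$ with $i\in K_l$;
- unused coordinates, if needed to make $q_i\ge2$.

Agent $i$ sets $y_{il}=h_{il}$ if $i\in K_l$. Otherwise it sets $y_{il}=h_{jl}$ for a fixed neighbour $j$, which necessarily lies in $K_l$. Write $y=Ys$ and denote the flows by $Us$. Let $D$ be the oriented incidence matrix of the tree, tensored with $I_m$. With $x,\rho$ from (4), define

$$r=x-d-DUs,\qquad e=D^\top Ys,\qquad S_s=(Y-DU)^\top r+(U+D^\top Y)^\top e.$$

Assign $r_i$ to agent $i$. Assign the entry of $e$ for edge $\{i,j\}$ and carrier $l$ to one endpoint $i$ whose partner $j$ lies in $K_l$. Each agent can compute its assigned entries. The corresponding rows of $Y-DU$ and $U+D^\top Y$ involve only $s_{N_i}$. Therefore $S_s=\sum_iS^{(i)}$, where agent $i$ knows $S^{(i)}$, and its blocks $S^{(i)}_j$ vanish for $j\notin N_i$.

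Agent $i$ stores $z_i$, $s_i$, a clock $\varphi_i$, its neighbours' previous messages, and blocks $\varepsilon_{ij}\in\mathbb R^{q_j}$ for $j\in N_i$. Its pulse $\pi_i$ has the same blocks, and $\pi_i'$ collects those with $j\ne i$. Choose a matrix $V_i$ with $q_i$ rows such that $[I\ V_i]$ has pairwise non-parallel unit columns, one for each entry of $\pi_i$.

**Algorithm 1.** Pulse algorithm for agent $i$, from an arbitrary initial state

1. Apply (6) to the change in each neighbour's message. Let $\hat\pi_{ji}$ be the decoded block that neighbour $j$ addresses to $i$.
2. Compute (4), $r_i$, $S^{(i)}$ and $\pi_i=\pi(\varepsilon_i,\varphi_i)$.
3. Store the received messages, update $\varphi_i$ by (7), and set

$$\begin{aligned}
z_i^+&=z_i-\lambda(\rho_i+r_i),\\
s_i^+&=s_i+\eta^{-1}\pi_{ii}+V_i\pi_i',\\
\varepsilon_{ij}^+&=\varepsilon_{ij}-\pi_{ij}-\lambda S_j^{(i)}\qquad(j\ne i),\\
\varepsilon_{ii}^+&=\varepsilon_{ii}-\pi_{ii}+\eta\Big(\sum_{j\ne i}\hat\pi_{ji}-V_i\pi_i'-\lambda S_i^{(i)}\Big).
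\end{aligned}$$

The value of a message holds flows and prices, while the direction of its change addresses a correction to a neighbour. Since $\pi_j$ is a pulse, $\hat\pi_{ji}^{t+1}=\pi_{ji}^t$ for all $t\ge0$.

Each KKT pair gives a rest point. Take $z=x^*$, prices $p^*$, flows solving $DUs^*=x^*-d$, correctly stored messages, $\varepsilon=0$ and arbitrary clocks.

**Theorem 2.** There are $\eta,\lambda>0$, depending only on $G$ and $m$, for which Algorithm 1 is admissible. Under Assumption 1, if the initial state is at distance $R$ from the rest point above, then

$$\ell(\bar x^T)\le\frac{CR^2}T,\qquad\Big\|\sum_i(\bar x_i^T-d_i)\Big\|\le\frac{CR}T.\tag{10}$$

The covers can be chosen so that $q_i\le\lceil3m/2\rceil$ for all $i$.

**Proof.** For the last claim, use the agents of even depth for $\lceil m/2\rceil$ carriers and those of odd depth for the others.

**Step 1: Descent direction.** Put $S=(\rho+r,S_s)$ and $\omega^2=\|\rho\|^2+\|r\|^2+\|e\|^2$, so that $\|S\|\le C\omega$. Let tildes denote differences from the rest point. Then $\tilde z=\tilde x+\rho$, $r=\tilde x-DU\tilde s$ and $e=D^\top\tilde y$. Substitution and (5) give

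$$\langle S,(\tilde z,\tilde s)\rangle=\langle\tilde x,\rho+\tilde y\rangle+\omega^2+\langle r,\rho\rangle\ge\ell(x)+\tfrac12\omega^2.\tag{11}$$

The sum of the price coordinates of $S_s$ for carrier $l$ is $\sum_i(x_{il}-d_{il})$. This defines $\Lambda$.

**Step 2: Virtual iterate.** Define

$$\hat s_i=s_i+\eta^{-1}\varepsilon_{ii}+\sum_{j\in N_i\setminus\{i\}}(\varepsilon_{ji}+\hat\pi_{ji}).$$

All pulses cancel in its update. Hence $w=(z,\hat s)$ satisfies $w^{t+1}=w^t-\lambda S^t$.

**Step 3: Pending corrections.** For $\eta\le1$, Lemma 2 applies to each agent, with stacked disturbances satisfying

$$\|\delta^t\|\le C_0\eta(\|\varepsilon^t\|+\|\hat\pi^t\|)+C_0\lambda\omega_t.$$

Here $C_0$ is independent of $\eta$ and $\lambda$. Also, $\|\hat\pi^{t+1}\|\le\|\varepsilon^t\|$. Take the largest $\kappa$ among the agents and fix $\eta\le1/(4\kappa C_0)$. Absorbing the terms in $\varepsilon$ gives

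$$\|\varepsilon\|_T+\|\hat s-s\|_T\le C(R+\lambda\|\omega\|_T).\tag{12}$$

By (11), inequality (8) holds with $a_t=C\|\hat s^t-s^t\|$ and $g_t=0$. For small $\lambda$, Lemma 3 and convexity of $\ell$ prove (10).

**Step 4: Convergence.** Now $\omega$, $\varepsilon$ and $\hat s-s$ are square-summable, so the clocks converge. The bounded sequence $w^t$ has a cluster point, at which $\rho=r=e=0$ by continuity. This point comes from a KKT pair. Using it as $w^*$ in Lemma 3 shows that $w^t$ converges to it. Hence the whole state converges and the limiting output is optimal.

All maps are continuous. On test instances, the rest messages can be chosen linear in $d$. ∎

### 3.4 Nearly optimal algorithm on every graph

To approach Theorem 1, each agent keeps a private copy $y_i$ of the price and broadcasts only $\mu_i$ linear combinations of it. Here $\mu$ is optimal in (3). Agreement of the copies is checked by one quadratic form.

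We use the following theorem of Lovász, Saks and Schrijver [14]. *An $m$-connected graph on $N>m$ vertices has an assignment of vectors in $\mathbb R^{N-m}$ such that distinct nonadjacent vertices receive orthogonal vectors and any $N-m$ of the vectors are independent.* The idea of deriving a sum of local quadratic terms from this theorem appears in work of Vrana and Christandl on entanglement [15].

**Lemma 4.** There are matrices $A_i\in\mathbb R^{\mu_i\times m}$ and quadratic forms $\Gamma_i$ with the following properties. Each $\Gamma_i$ depends only on $y_i$ and on $h_j=A_jy_j$ for $j\in N_i$. The sum $\Gamma(y)=\sum_i\Gamma_i$ is nonnegative and vanishes exactly when $y_1=\dots=y_n$.

**Proof.** Form a graph $G'$ with $\mu_i$ copies of each agent $i$. Join two copies if their agents are at distance at most two.

Suppose that deleting a set $X$ splits $G'$ into two nonempty parts with no edge between them. Let $Z$ and $Z'$ be the sets of agents represented in these parts. They are at distance at least three. Every agent in the boundary of $\bigcup_{i\in Z}N_i$ is at distance one or two from $Z$, so all its copies lie in $X$. By (3), $|X|\ge m$.

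If $\tau_m>m$, then $G'$ is $m$-connected, and we let $W$ be the Gram matrix of the vectors from [14]. If $\tau_m=m$, let $W=0$. In both cases $W\succeq0$ and $\dim\ker W=m$. Moreover, a nonzero vector in $\ker W$ has fewer than $m$ zero entries. Let the columns of $A$ be a basis of $\ker W$, and let $A_i$ consist of the rows of agent $i$. Any $m$ rows of $A$ are independent.

Each monomial of $h^\top Wh$ involves agents lying in a common $N_i$. Hence

$$\Gamma(y)=h^\top Wh+\sum_i\sum_{j\in N_i}\|h_j-A_jy_i\|^2$$

splits as required. It vanishes when the $y_i$ agree. Conversely, $\Gamma(y)=0$ gives $h=Ap$ for some $p$, and $A_j(p-y_i)=0$ for $j\in N_i$. Since $N_i$ owns at least $m$ rows, $y_i=p$. ∎

Fix a spanning tree rooted at agent 1 and an integer $L$ exceeding its depth. Two pipelines run on this tree.

- **Upward.** Each agent broadcasts the sum of its children's last messages and its own term, delayed by a shift register. The delays are chosen so that, at time $t\ge L$, the root has the sum of all terms from time $t-L$.
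- **Downward.** Agents relay and delay the root's commands, so that all of them apply the command of time $t\ge0$ at time $t+L$.

Each scalar carried costs at most one number per agent, and the root sends nothing upward. Deliveries before time $L$ may be arbitrary.

Put $b=\sum_i(z_i-d_i)$. Let $\hat b^t$ and $\hat\Gamma^t$ be the delivered values of $b^{t-L}$ and $\Gamma(y^{t-L})$. Use (6) and (7) with $k=m$ and $V\in\mathbb R^{2\times m}$. Choose continuous functions $\tilde\beta_a$ equal to 1 on the support of $\beta_a$ and to 0 on the other supports.

**Algorithm 2.** Pulse algorithm with a quadratic check, from an arbitrary initial state

1. Each agent computes (4), sets $z_i^+=z_i-\lambda\rho_i$, and broadcasts $A_iy_i$. It feeds $z_i-d_i$ and $\Gamma_i$ into the upward pipeline.
2. The root holds a price $p$, an integrator $P$, a clock $\varphi$ and a pointer $\theta$. It computes $\varepsilon=P-(1+1/n)\hat b-p$ and $\pi=\pi(\varepsilon,\varphi)$, updates $\varphi$ by (7), and sets
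$$p^+=p+\pi,\qquad P^+=P-\lambda\hat b,\qquad\theta^+=\theta+\frac{\min\{1,|\hat\Gamma|^{1/2}\}}{4m}.$$
3. The root issues the four-number command $(V\pi,\theta,v)$, where $v=\sum_a\tilde\beta_a(\theta)p_a^+$. Its own copy is $y_1^{t+L}=p^t$.
4. Every other agent decodes the delivered command and updates
$$y_{ia}^{t+L+1}=(1-\beta_a(\theta^t))(y_{ia}^{t+L}+\pi_a^t)+\beta_a(\theta^t)v^t.$$

**Theorem 3.** There is $\lambda>0$, depending only on $G$ and $m$, for which Algorithm 2 is admissible and

$$Q\le m(n-1)+\tau_m+5n.$$

Under Assumption 1 it has rate $O(1/T)$, with a constant depending on the graph, the instance and the initial state.

**Proof.** A non-root agent sends $m+1$ numbers upward, four downward and $\mu_i$ for the check. The root sends $\mu_1+4$ numbers. This gives the bound on $Q$.

**Step 1: Repair of the copies.** Put $o_i^t=y_i^{t+L}-p^t$. Then $o_1^t=0$ and

$$o_{ia}^{t+1}=(1-\beta_a(\theta^t))\,o_{ia}^t.$$

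In particular, $\|o^t\|$ is nonincreasing. By Lemma 4, for $t\ge2L$,

$$c\min\{1,\|o^{t-2L}\|\}\le\theta^{t+1}-\theta^t\le C\|o^{t-2L}\|.$$

If $\theta^T-\theta^0\ge1$, property (P) gives $o^t=0$ for all $t>T$. Whether or not this ever happens,

$$\sum_t\min\{1,\|o^t\|\}\le1/c+2L+2.$$

Hence $\sum_t\|o^t\|<\infty$, and $\theta^t$ converges.

**Step 2: Virtual iterate.** Put $r=\sum_i(x_i-d_i)$, $S=(\rho,r)$ and $\omega=\|S\|$. Then $b=r+\sum_i\rho_i$ and $b^{t+1}-b^t=-\lambda\sum_i\rho_i^t$. Define $\hat p^t=P^{t+L}-b^t$. It follows that $w=(z,\hat p)$ satisfies $w^{t+1}=w^t-\lambda S^t$.

For $t\ge L$, the vector $\varepsilon$ obeys the recursion of Lemma 2 with $\|\delta^t\|\le C\lambda\omega_{t-L}$. For $t\ge2L$,

$$p^{t-L}=P^{t-L}-(1+1/n)b^{t-2L}-\varepsilon^{t-L}.$$

Therefore

$$y_i^t=\hat p^t-b^t/n+\alpha^t+o_i^{t-L},\qquad\|\alpha^t\|\le\|\varepsilon^{t-L}\|+C\lambda\sum_{u=t-2L}^{t-1}\omega_u.\tag{13}$$

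**Step 3: Descent.** Insert (13) and $x=z-\rho$ into (5). With $w^*=(x^*,p^*)$ and $o=o^{t-L}$,

$$\langle S,w-w^*\rangle\ge\ell(x)+\|\rho\|^2+\tfrac1n\langle r,b\rangle-\langle r,\alpha\rangle-\langle z-x^*-\rho,o\rangle.$$

Moreover, $\langle r,b\rangle/n\ge\|r\|^2/(2n)-\|\rho\|^2/2$. Thus (8) holds from time $2L$ onward with

$$c=\frac1{2n},\qquad a_t=\|\alpha^t\|+\|o^{t-L}\|,\qquad g_t=\|o^{t-L}\|.$$

Step 1, Lemma 2 and (13) give the remaining hypotheses of Lemma 3. The offsets and the finitely many initial terms affect $R$, but not the allowed $\lambda$. Hence $\sum_t\ell(x^t)$ is finite and the accumulated imbalance is bounded, which proves the rate.

**Step 4: Convergence.** The sequences $\omega$, $\varepsilon$ and $\alpha$ are square-summable, so $\varphi^t$ converges. By (4) and (13), every cluster point of the bounded sequence $w^t$ is a KKT pair. Lemma 3, applied to such a pair, gives convergence of $w^t$. Then $P$, $p$, $y$ and all pipeline registers converge.

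All maps are continuous. On test instances, take $z_i=y_i=p=P=\bar d$ and $\theta=\varphi=0$, with the registers filled accordingly. This is a rest point whose messages are polynomial in $d$. ∎

### 3.5 Advantages over differentiable algorithms

Consider a rest point $\xi^*$ for a test load $d^*$, and a perturbation of size $R=\|(\xi^0-\xi^*,d-d^*)\|$. Call the rest point *stable* if $\sup_t\|\xi^t-\xi^*\|=O(R)$ as $R\to0$.

Let $\Delta$ be the maximum degree of $G$. The *spider* is the tree on $2m+2$ agents consisting of a centre, $m$ legs of length two and one leg of length one.

**Theorem 4.** Suppose that an admissible algorithm satisfies one of the following:

(i) $Q<m(n-1)(1+1/\Delta)$;

(ii) $G$ is the spider and $q_i<2m$ for all $i$.

Then the algorithm is not linear on test instances.

Suppose further that it has a stable rest point at which its maps are differentiable in $(\xi,s,d)$. Then there is $c>0$ such that, for every $T$, there are arbitrarily small nonzero perturbations with

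$$\|\bar x^T-x^*(d)\|\ge cR.\tag{14}$$

If the derivatives are also Lipschitz near that point, (14) holds with $R=c'/T$ for a constant $c'>0$.

**Proof.**

**Step 1: Linearization.** Let $J$ be the derivative of $(\xi,d)\mapsto(\xi^+,d)$ at the rest point. Its powers are bounded, by stability or, for a linear algorithm, by convergence. Their Cesàro means therefore converge to a projection onto $\ker(I-J)$. In particular, the linearized algorithm has a rest point for every load.

We show that one of these rest points has a wrong output. Suppose not, and let $X\subseteq\mathbb R^Q$ be the space of their messages. By Lemma 1, both $d_i$ and $\bar d$ are linear functions of $s_{N_i}$ on $X$. Also, $\dim X\ge nm$.

**Step 2: Local equations.** Let $J_i$ and $H_i$ be the derivatives of $\Phi_i$ and $M_i$ with respect to $\xi_i$. Put $O_i=\bigcap_{u\ge0}\ker H_iJ_i^u$. Let $\mathcal R_i$ consist of the pairs $(s_{N_i},d_i)$ for which some $\xi_i$ satisfies the linearized message equation and $\xi_i^+-\xi_i\in O_i$.

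On the quotient by $O_i$, the map $\xi_i\mapsto((J_i-I)\xi_i\bmod O_i,\ H_i\xi_i)$ is injective. Its range thus has codimension $q_i$. Hence $\mathcal R_i$ is defined by at most $q_i$ linear equations.

If $(s,d)$ satisfies every $\mathcal R_i$, the linearized trajectory from the corresponding state $\xi$ stays in $\xi+\bigoplus_iO_i$. Its messages remain equal to $s$, and its Cesàro limit shows that $s\in X$ with load $d$. In particular, $(0,d_i)\in\mathcal R_i$ forces $d_i=0$. Eliminating $d_i$, we find that $X$ is defined by at most $q_i-m$ equations on $s_{N_i}$ for each agent $i$.

**Step 3: Case (i).** Let $k_i$ be the dimension of the space of linear forms in $s_{N_i}$ that vanish on $X$. Let $\mathcal E$ be the space of all linear forms vanishing on $\{s\in X:\bar d=0\}$. By Step 2,

$$N:=\dim\mathcal E=Q-\dim X+m\le\sum_ik_i+m.$$

Choose $N$ coordinates whose coefficients determine a form in $\mathcal E$. The forms in $\mathcal E$ supported on $N_i$ span at least $k_i+m$ dimensions. Thus $N_i$ owns at least $k_i+m$ chosen coordinates. Summing over $i$ gives

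$$(\Delta+1)N\ge N-m+nm.$$

Hence $Q\ge N+m(n-1)\ge m(n-1)(1+1/\Delta)$, a contradiction.

**Step 4: Case (ii).** Each agent imposes at most $m-1$ equations. Long leg $l$ is the set $N_i$ of its leaf. Hence $\bar d=C_ls$ on $X$, for a linear map $C_l$ involving only that leg.

Consider the vectors supported on leg $l$ that satisfy its leaf's equations. They include the restrictions of all vectors of $X$, so $C_l$ maps them onto $\mathbb R^m$. After imposing the middle agent's equations, there remains a vector $s^{(l)}$ with $C_ls^{(l)}\ne0$.

Some nontrivial combination $s$ of these $m$ vectors also satisfies the centre's equations. It therefore lies in $X$. It vanishes on the centre and the short leg, so $\bar d=0$. But $C_ls\ne0$ for some $l$, a contradiction.

**Step 5: Error bound.** There is thus a unit vector $v$ with $Jv=v$ and linearized output error $E\ne0$. For a linear algorithm, this contradicts Definition 1(b).

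In the differentiable case, the perturbation $Rv$ produces output error $RE+o(R)$ at each fixed time, which proves (14). With Lipschitz derivatives, stability bounds each one-step remainder by $O(R^2)$. Since the powers of $J$ are bounded, the output error is $RE+O(TR^2)$ for all $t<T$. Take $R=c'/T$ with $c'$ small. ∎

**Remark 2.** On test instances, the rest points of Algorithm 1 are stable by Lemma 3 and (12), since the clocks move by $O(R^2)$. There $\ell(x)=\frac12\|x-x^*\|^2$, so (10) gives $\|\bar x^T-x^*\|\le CR/\sqrt T$. As $\lceil3m/2\rceil<2m$, differentiability cannot be dropped from the second part of Theorem 4. No such stability is claimed for Algorithm 2.

## 4 CASE STUDIES

The following cases are consequences of the theorems. No simulations are used.

### 4.1 Case 1: Electricity and gas

Always $\tau_m\ge m$. Equality forces the support of an optimal $\mu$ into every $N_i$, so that some agent is adjacent to all others. If such an agent exists, use its star in Algorithm 1, with every $K_l$ consisting of that agent. This gives $q_i=m$ for all $i$. Otherwise Theorem 1 gives $Q>mn$.

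For $m=2$, the least possible $\max_iq_i$ is therefore **two if some agent is adjacent to all others, and three otherwise**. On the six-agent spider, algorithms that are linear on test instances need four, as DAD uses.

### 4.2 Case 2: Radial networks

Let $G$ be a tree with matching number $\nu$. The endpoints of each edge form a boundary, so $\tau_m\ge m\nu$. By Kőnig's theorem, $G$ has a vertex cover of size $\nu$. Use it for every carrier in Algorithm 1, with the root inside it. The least total bandwidth is then exactly $m(n-1+\nu)$.

On a path with $n>2m$ even, this forces $\max_iq_i>(3m-1)/2$. Thus the bound $\lceil3m/2\rceil$ in Theorem 2 is the best possible bound valid for all graphs.

### 4.3 Case 3: A 50-agent ring

Every boundary of a ring has at least three agents, and each $N_i$ has exactly three. Hence $mn/3\le\tau_m\le n\lceil m/3\rceil$. Two carriers scheduled over 48 periods give $m=96$ and, for $n=50$, the following totals.

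| Algorithms | Numbers broadcast per iteration |
|---|---|
| DAD | 9600 |
| Admissible and linear on test instances | at least 7056 |
| Algorithm 2 | at most 6554 |
| All admissible | at least 6304 |

## 5 CONCLUSION

For admissible algorithms, the least DERC bandwidth has been determined within five numbers per agent on every connected graph, and exactly on trees. In the two-carrier model, the four numbers of DAD can always be reduced to three. General convex constraints, a fixed step size, arbitrary initialization and the $O(1/T)$ rate are retained. On some networks these savings are unavailable to linear algorithms.

The constructions assume exact arithmetic and a known, fixed graph. Their rate constants are not optimized, so fewer numbers per iteration need not mean less total traffic at a given accuracy. Noisy links and the remaining additive gap of $5n$ are left open.

## LIST OF ABBREVIATIONS

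- DAD: distributed accelerated descent
- DERC: distributed energy resource coordination
- KKT: Karush–Kuhn–Tucker

## REFERENCES

1. Kou, Y., Wang, Y., Bie, Z., Wang, X., Ding, T.: Distributed accelerated descent algorithm for energy resource coordination in multi-agent integrated energy systems. IET Gener. Transm. Distrib. 15, 1884–1896 (2021)
2. Yi, P., Hong, Y., Liu, F.: Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and application to economic dispatch of power systems. Automatica 74, 259–269 (2016)
3. Nedić, A., Olshevsky, A., Shi, W.: Improved convergence rates for distributed resource allocation. arXiv:1706.05441 (2017)
4. Donato Ridgley, I.L., Freeman, R.A., Lynch, K.M.: Self-healing first-order distributed optimization. arXiv:2104.01959 (2021)
5. Rostami, M., Kia, S.S.: Scalar communication via random direction refreshing for distributed optimization. arXiv:2610.05666 (2026)
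6. Mount, K., Reiter, S.: The informational size of message spaces. J. Econ. Theory 8, 161–192 (1974)
7. Jordan, J.S.: The informational requirements of local stability in decentralized allocation mechanisms. In: Information, Incentives, and Economic Mechanisms. University of Minnesota Press (1987)
8. Blin, L., Fraigniaud, P., Patt-Shamir, B.: On proof-labeling schemes versus silent self-stabilizing algorithms. Proc. SSS (2014)
9. Khan, M.S., Vaidya, N.H.: Testing equality under the local broadcast model. Proc. IEEE ISIT (2021)
10. Esperet, L., Raymond, J.-F.: Multiparty equality in the local broadcast model. arXiv:2510.09143 (2025)
11. Alon, N., Efremenko, K., Sudakov, B.: Testing equality in communication graphs. IEEE Trans. Inf. Theory 63, 7569–7574 (2017)
12. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. 40, 120–145 (2011)
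13. Stich, S.U., Cordonnier, J.-B., Jaggi, M.: Sparsified SGD with memory. Proc. NeurIPS (2018)
14. Lovász, L., Saks, M., Schrijver, A.: Orthogonal representations and connectivity of graphs. Linear Algebra Appl. 114/115, 439–454 (1989); correction, 313, 101–105 (2000)
15. Vrana, P., Christandl, M.: Entanglement distillation from Greenberger–Horne–Zeilinger shares. Commun. Math. Phys. 352, 621–627 (2017)
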